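# A ONE-DIMENSIONAL PROOF OF HALL'S COVERAGE EXPANSION FOR BOOTSTRAP CONFIDENCE INTERVALS FOR A PROBABILITY DENSITY

Claude

*Autonomous unpublished manuscript*

Hall (1992) expanded the coverage probability of a percentile-$t$ bootstrap confidence interval for a density at a point, when bias is either estimated or controlled by undersmoothing. We give a short, self-contained proof of this expansion, uniformly in the nominal level. The proof uses one univariate characteristic function, and quotes only the inequalities of Bernstein and Esseen. As in Hall's paper, the bandwidths obey polynomial rate conditions and the standardized residual bias tends to zero. The conditions on the kernels are weaker than his. In particular, piecewise strict monotonicity of the main kernel is replaced by the requirement that it be Lipschitz and nonconstant on some interval.

*AMS subject classifications.* Primary 62G07; secondary 62E20, 62G09.

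*Key words and phrases.* Bias correction, bootstrap, coverage error, Edgeworth expansion, kernel estimator.

## 1. Introduction.

A bootstrap confidence interval for a density $f$ departs from its nominal level for three reasons: its critical point is estimated, its bias correction is random, and some bias is left over. Hall [8] found the contribution of each, and used the result to compare undersmoothing with explicit bias estimation. The purpose of this paper is to prove his theorem by elementary means.

The intervals are built from a random sample $\mathscr X=\{X_1,\dots,X_n\}$ through the kernel estimator

$$\hat f(x)=\frac1{nh}\sum_{j=1}^nK\Big(\frac{x-X_j}{h}\Big).\tag{1.1}$$

Suppose that $K$ has order $r$, that bias is estimated with a larger bandwidth $h_1$, and that the remaining bias is $\eta$ standard deviations of $\hat f$. Under the conditions of Section 3.2, the three contributions to one-sided coverage error have orders $(nh)^{-1}$, $(h/h_1)^{r+1}$ and $\eta$. The theorem gives their coefficients, and two further terms which matter for two-sided intervals.

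The proof in [8] finds these terms by a formal Fourier inversion. Its justification, given there in outline, rests on four results:

- a Cramér condition for vectors of kernel estimators, adapted from [7];
- a four-dimensional Edgeworth expansion over a class of Borel sets, also adapted from [7];
- the transformation argument of Bhattacharya and Ghosh [2];
- an expansion of the bootstrap quantile, taken from [7].

We use none of these. Three observations take their place.

First, to the accuracy required, the coverage event has the form $\sum W_j+tR^2/8\le y$. The $W_j$ are independent real variables, and they absorb the bias estimator, the error in the bootstrap quantile and the linear effect of Studentizing. The only nonlinear term is $R^2$, the squared relative error of the variance estimator.

Second, $R^2$ is already of order $(nh)^{-1}$, so a small block of observations can be deleted from $R$ without changing the expansion. That block then enters only linearly. By independence, it controls the characteristic function at all high frequencies.

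Third, each $W_j$ is locally a nonconstant Lipschitz function of $X_j$. For such a function Cramér's condition follows from one change of variable. The argument works for any sampling law which gives enough mass to each cell of a fine partition, so it treats the true and empirical laws together.

Section 2 defines the intervals, Section 3 states the theorem and Section 4 proves it. Like [8], we consider a fixed point $x$ and not confidence bands.

The ingredients have precedents. The linear approximation to the bootstrap quantile, and the fact that it and the bias estimator act through their covariances with $\hat f$, are due to Hall [8]; the general theory is in [9]. Comparing a Studentized sum with a sum of independent linear-plus-quadratic terms is a standard method for self-normalized sums; see Wang and Jing [14] and Jing, Shao and Wang [10]. Separating a block of observations from the quadratic part of a statistic comes from work on $U$-statistics, such as that of Callaert and Janssen [4] and Bickel, Götze and van Zwet [3]. Song [13] obtains bootstrap expansions from an expansion which is uniform over a class of laws, as we do. His results, and those of Das [6] on bootstrap coverage for self-normalized sums, assume bounded standardized moments, which kernel summands do not have. Calonico, Cattaneo and Farrell [5] revisit Hall's comparison with normal critical points and a different Studentization, under an $n$-varying Cramér condition.

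## 2. The estimators and intervals.

**2.1. *Summary.*** Section 2.2 recalls the estimators of bias and variance, and Section 2.3 the intervals. The notation is that of [8]. The argument $x$ is usually omitted.

**2.2. *Estimators of bias and variance.*** Let $K$ be a kernel of order $r\ge1$. Thus $\int K=1$, the moments of $K$ of orders $1,\dots,r-1$ vanish, and

$$\kappa_r=\frac{(-1)^r}{r!}\int u^rK(u)\,du\ne0.$$

Write $b=E\hat f-f$ and $\sigma^2=\operatorname{var}\hat f$. The bias estimator is either $\hat b\equiv0$ (undersmoothing) or

$$\hat b=\frac{\kappa_rh^r}{nh_1^{r+1}}\sum_{j=1}^nL^{(r)}\Big(\frac{x-X_j}{h_1}\Big),\tag{2.1}$$

where $L$ is an $r$ times differentiable kernel. The variance estimator is

$$\hat\sigma^2=\frac1{(nh)^2}\sum_{j=1}^n\Big\{K\Big(\frac{x-X_j}h\Big)-h\hat f\Big\}^2 .$$

**2.3. *Bootstrap confidence intervals.*** Let $\hat f^*$ and $\hat\sigma^*$ be the versions of $\hat f$ and $\hat\sigma$ computed from $n$ draws with replacement from $\mathscr X$. Put $S^*=(\hat f^*-\hat f)/\hat\sigma^*$, with an arbitrary value if $\hat\sigma^*=0$, and

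$$\hat u_\alpha=\inf\{u:P(S^*\le u\mid\mathscr X)\ge\alpha\}.$$

The one-sided interval of nominal level $\alpha$, and its coverage, are

$$\hat I=(\hat f-\hat\sigma\hat u_\alpha-\hat b,\ \infty),\qquad\beta(\alpha)=P(f\in\hat I).$$

With $\alpha'=(1+\alpha)/2$, the two-sided interval is

$$\hat J=(\hat f-\hat\sigma\hat u_{\alpha'}-\hat b,\ \hat f-\hat\sigma\hat u_{1-\alpha'}-\hat b).$$

## 3. Main result.

**3.1. *Summary.*** Section 3.2 gives the conditions and the theorem. Section 3.3 checks that the theorem contains that of [8].

**3.2. *Main theorem.*** Our conditions are as follows.

(a) The density $f$ is continuous at $x$, and $f(x)>0$.

(b) The kernel $K$ is bounded and integrable, and $uK(u)\to0$ as $|u|\to\infty$. It is Lipschitz on some interval $\mathcal I=[a_1,a_2]$ with $K(a_1)\ne K(a_2)$.

(c) If (2.1) is used, then $L^{(r)}$ is bounded, integrable and Lipschitz near the origin, $uL^{(r)}(u)\to0$ as $|u|\to\infty$, and $h_1\to0$.

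(d) The standardized residual bias $\eta=(E\hat b-b)/\sigma$ tends to zero, and for some $\xi>0$,

$$n^\xi\{h+(nh)^{-1}+h/h_1\}\to0.\tag{3.1}$$

When $\hat b\equiv0$, the ratio $h/h_1$ is read as zero throughout.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. With $z=z_\alpha=\Phi^{-1}(\alpha)$ and $\lambda_k=\int K^k$, define

$$\begin{aligned}
w_1&=\tfrac16f(x)^{-1}\big(\tfrac32\lambda_2^{-3}\lambda_3^2-\lambda_2^{-2}\lambda_4\big)z(2z^2+1)\phi(z),\\
w_2&=\kappa_r\lambda_2^{-1}L^{(r)}(0)\,z\phi(z),\\
w_3&=-\tfrac12z\phi(z),\\
w_4&=\tfrac16f(x)^{-1/2}\lambda_2^{-3/2}\lambda_3\,z\phi(z),\\
w_5&=\phi(z).
\end{aligned}\tag{3.2}$$

**THEOREM.** *Under conditions* (a)–(d), *as $n\to\infty$,*

$$\begin{aligned}
\beta(\alpha)={}&\alpha+(nh)^{-1}w_1+(h/h_1)^{r+1}w_2+\eta^2w_3+\eta(nh)^{-1/2}w_4+\eta w_5\\
&+o\{(nh)^{-1}+(h/h_1)^{r+1}+\eta^2\},
\end{aligned}\tag{3.3}$$

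*uniformly in $0<\alpha<1$. The same holds if $\hat I$ includes its endpoint.*

The two-sided formula follows by subtracting (3.3) at $1-\alpha'$ from (3.3) at $\alpha'$. The term in $w_5$ cancels and the other four corrections, evaluated at $\alpha'$, are doubled.

**3.3. *Comparison with Hall's statement.*** Hall takes $f$ smooth near $x$ and positive at $x$. He takes $K$ and $L$ bounded and compactly supported, with $K'$ and $L^{(r+1)}$ bounded and of strict sign on each interval of a finite partition. Then (b) holds for any nondegenerate compact interval $\mathcal I$ inside one of the pieces. The function $L^{(r)}$ is piecewise Lipschitz and, being a derivative, has no jumps. It therefore satisfies (c). His conditions on the bandwidths and on $\eta$ give (d). Our conditions also admit the normal kernel, which [8] mentions but does not treat in the proof.

Two details should be noted. The factor $\lambda_2^{-2}$ in $w_1$ is misprinted as $\lambda_1^{-2}$ in (3.2) of [8], and appears correctly in (5.14) there. Also, $h_1\to0$ is assumed in Section 2.2 of [8] but is not repeated beside the theorem. We use it only to evaluate the covariance in (4.10). Without it, our proof gives (3.3) with $L^{(r)}(0)-EL^{(r)}\{(x-X_1)/h_1\}$ in place of $L^{(r)}(0)$.

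## 4. Proof of the theorem.

There are six steps. Step (i) states one expansion, valid for a class of sampling laws. Steps (ii)–(iv) deduce the theorem by applying it to the empirical law and to the true law. Steps (v) and (vi) prove the expansion.

Put

$$\tau=(nh)^{-1/2},\qquad\rho=h/h_1,\qquad\varepsilon=\tau^2+\rho^{r+1},\qquad\ell=\log n.$$

Throughout, $n$ is large and $a,C$ denote positive constants which may change from line to line. All constants, including those in order symbols, are nonrandom. They do not depend on $n$ or $\alpha$, or on the variables $t,u,y,\theta$ and the law $\mu$ introduced below.

Call a quantity *negligible* if it is $O(n^{-a}\varepsilon)$. It remains so when multiplied by a power of $\ell$. By (3.1), each of $\tau\varepsilon$, $\varepsilon^2$, $\rho^{2r+1}$ and $n^{-1}=h\tau^2$ is negligible. *With high probability* means with probability $1-O(n^{-1})$.

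We quote two classical results.

*Bernstein's inequality* (see [1]). If $\zeta_j$ are independent with zero means, $|\zeta_j|\le M$ and $\sum E\zeta_j^2\le\nu$, then for $y>0$,

$$P\Big(\Big|\sum\zeta_j\Big|\ge y\Big)\le2\exp\{-y^2/(2\nu+2My/3)\}.$$

*Esseen's inequality* ([12], Chapter V). Let $F$ be a distribution function. Let $G$ be differentiable and of bounded variation, with $G(-\infty)=0$ and $G(\infty)=1$. If $\tilde F,\tilde G$ are their Fourier–Stieltjes transforms, then for an absolute constant $C$ and every $\Theta>0$,

$$\sup|F-G|\le C\int_{-\Theta}^{\Theta}\frac{|\tilde F(\theta)-\tilde G(\theta)|}{|\theta|}\,d\theta+\frac{C\sup|G'|}\Theta .$$

### STEP (i): An expansion for regular laws.

Partition $\mathcal I$ into $\lceil\tau^{-3/2}\rceil$ intervals of equal length, called cells. Fix a constant $C_0$. Call a probability law $\mu$ on the line *regular* if

$$\int|K|\,d\mu\le C_0h\qquad\text{and}\qquad\mu(\mathcal C)\ge h|\mathcal C|/C_0\ \text{ for every cell }\mathcal C.\tag{4.1}$$

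Let $U,U_1,\dots,U_n$ be independent with a regular law $\mu$. Since $|K|$ is bounded, and is bounded away from zero on a subinterval of $\mathcal I$, we have $ah\le\operatorname{var}K(U)\le Ch$. Define

$$Z(u)=\frac{K(u)-EK(U)}{\{n\operatorname{var}K(U)\}^{1/2}},\qquad Y(u)=Z(u)^2-n^{-1}.$$

For these and other functions we write $Z_j=Z(U_j)$, and omit the argument $U$ inside expectations. By (4.1),

$$\sup|Z|=O(\tau),\qquad nE|Z|^k=O(\tau^{k-2})\quad(k\ge1).\tag{4.2}$$

The Lipschitz constant of $Z$ on $\mathcal I$ is also $O(\tau)$. Put

$$\gamma_k=nEZ^k,\qquad A=\sum Z_j,\qquad Q=\sum Y_j,\qquad V=(1+Q-A^2/n)^{1/2},$$

so that $A/V$ is the Studentized mean of the $K(U_j)$. By (4.2) and Bernstein's inequality, with high probability,

$$\Big|\sum_jZ_j^k-\gamma_k\Big|\le\tau^{k-1}\ell\qquad(k=1,2,3,4).\tag{4.3}$$

On this event $|A|\le\ell$ and $|Q|\le\tau\ell$, and so

$$V=1+\tfrac12Q-\tfrac18Q^2+\text{negligible}.\tag{4.4}$$

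Call a function $D$ a *perturbation* if $ED=0$, if $nED^2$ is negligible, and if both $\sup|D|$ and the Lipschitz constant of $D$ on $\mathcal I$ are $O(\ell^2\tau\varepsilon)$. By (4.2), the number $c=nE(ZD)$ is then $O(\ell^2\varepsilon)$.

**PROPOSITION.** *Let $q(t,y)=\frac12ty-\frac16(y^2-1)$. There are polynomials $q_1,q_2$, with absolute constants as coefficients, such that the function*

$$G_\mu(t,y)=\Phi(y)+\{\gamma_3q(t,y)+\gamma_3^2q_1(t,y)+\gamma_4q_2(t,y)\}\phi(y)$$

*has the following property. For regular $\mu$, perturbations $D$, $|t|\le2\ell$ and all real $y$,*

$$P\Big\{A+\sum D(U_j)-t(V-1)\le y\Big\}=G_\mu(t,y)-cy\phi(y)+O(\varepsilon/\ell).\tag{4.5}$$

The function $G_\mu(t,y)-cy\phi(y)$ has a uniformly bounded derivative in $y$. Hence (4.5) is *stable*: it is unaffected if "$\le$" is changed to "$<$", or if the statistic is altered by an amount which is $O(\varepsilon/\ell)$ with high probability. We shall not need the coefficients of $q_1$ and $q_2$.

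### STEP (ii): The true and empirical laws.

In Steps (ii)–(iv), take $U_j=(x-X_j)/h$. Their law $\mu$ has density $hf(x-hu)$, and

$$A=(\hat f-E\hat f)/\sigma,\qquad V=\hat\sigma/\sigma.$$

If the functions $M_n$ are uniformly bounded and converge pointwise to $M$, then

$$h^{-1}E\{K(U)M_n(U)\}\to f(x)\int KM.\tag{4.6}$$

The argument is the usual one [11]. Choose $d>0$ so that $f$ is bounded on $[x-d,x+d]$, and use dominated convergence on $|u|\le d/h$. The rest contributes at most $Ch^{-1}\sup_{|u|>d/h}|K(u)|$, which tends to zero. The same splitting gives $E|L^{(r)}(\rho U)|=O(h_1)$.

It follows from (a) and (4.6) that $\mu$ is regular if $C_0$ is large, and that

$$\gamma_3=\tau\{f(x)^{-1/2}\lambda_2^{-3/2}\lambda_3+o(1)\},\qquad\gamma_4=\tau^2\{f(x)^{-1}\lambda_2^{-2}\lambda_4+o(1)\}.\tag{4.7}$$

The empirical law $\hat\mu$ of the $U_j$ is also regular with high probability, if $C_0$ is large. Indeed, each cell count has mean at least $a\tau^{-1/2}$. By Bernstein's inequality, the chance that some count is below half its mean is $O\{\tau^{-3/2}\exp(-a\tau^{-1/2})\}$. Similarly, $\sum|K(U_j)|$ exceeds its mean by $nh$ with probability $O(e^{-anh})$.

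The version of $\gamma_k$ for $\hat\mu$ is $\hat\gamma_k=V^{-k}\sum(Z_j-A/n)^k$. Put

$$D_1=Z^3-n^{-1}\gamma_3-\tfrac32\gamma_3Y,\qquad\Delta=\sum D_1(U_j).$$

On the event (4.3), the centring by $A/n$ has a negligible effect for $k=3,4$. Also $V^{-k}=1-\frac k2Q+O(\tau^2\ell^2)$ and $\Delta=O(\tau^2\ell)$. Therefore, on that event,

$$\hat\gamma_3-\gamma_3-\Delta,\qquad\hat\gamma_3^2-\gamma_3^2,\qquad\hat\gamma_4-\gamma_4\qquad\text{are negligible.}\tag{4.8}$$

Finally, $(\hat b-E\hat b)/\sigma=\sum D_0(U_j)$, where $D_0=0$ if $\hat b\equiv0$ and otherwise

$$D_0(u)=\kappa_r\rho^{r+1}\,\frac{L^{(r)}(\rho u)-EL^{(r)}(\rho U)}{\{n\operatorname{var}K(U)\}^{1/2}}.\tag{4.9}$$

The numerator of this fraction is bounded and tends pointwise to $L^{(r)}(0)$. So (4.6) gives

$$c_0=nE(ZD_0)=\rho^{r+1}\{\kappa_r\lambda_2^{-1}L^{(r)}(0)+o(1)\}.\tag{4.10}$$

### STEP (iii): Bracketing the bootstrap quantile.

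Write $G(t)=G_\mu(t,t)$ and $q(t)=q(t,t)=(2t^2+1)/6$. When $V>0$, the inequality $A/V\le u$ is the same as $A-u(V-1)\le u$. Apply the proposition to $\hat\mu$, with $D=0$ and $t=y=u$, and use (4.8). With high probability, simultaneously for all $|u|\le2\ell$,

$$P(S^*\le u\mid\mathscr X)=G(u)+\Delta q(u)\phi(u)+O(\varepsilon/\ell).$$

Take $u=t-\Delta q(t)$ with $|t|\le\ell$, so that $u-t=O(\tau^2\ell^3)$. Since $G'=\phi+O(\tau)$ and $G''=O(1)$, the terms linear in $\Delta$ cancel up to a negligible error. Thus there is a nonrandom $\delta=C\varepsilon/\ell$ such that, with high probability,

$$\big|P\{S^*\le t-\Delta q(t)\mid\mathscr X\}-G(t)\big|<\delta\qquad\text{for all }|t|\le\ell.$$

Suppose for now that $2\delta\le\alpha\le1-2\delta$. As $\delta\ge n^{-1}$, we have $G(-\ell)<\delta$ and $G(\ell)>1-\delta$. By continuity there are nonrandom $t_\pm\in[-\ell,\ell]$ with $G(t_\pm)=\alpha\pm\delta$. Then, with high probability,

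$$t_--\Delta q(t_-)\le\hat u_\alpha\le t_+-\Delta q(t_+).\tag{4.11}$$

### STEP (iv): Formula for $\beta(\alpha)$.

The event $f\in\hat I$ is $A-\sum D_0(U_j)-\eta<V\hat u_\alpha$. By (4.11), $\beta(\alpha)$ lies between $\pi(t_-)-O(n^{-1})$ and $\pi(t_+)+O(n^{-1})$, where

$$\pi(t)=P\Big[A-\sum D_0(U_j)-\eta<V\{t-\Delta q(t)\}\Big].$$

For the closed interval, read "$\le$" for "$<$". Let $t$ be either of $t_\pm$, and put $D=q(t)D_1-D_0$. The event defining $\pi(t)$ is

$$A+\sum D(U_j)-t(V-1)+q(t)\Delta(V-1)<t+\eta ,$$

and $q(t)\Delta(V-1)$ is negligible on the event (4.3).

The function $D$ is a perturbation. Its supremum and its Lipschitz constant on $\mathcal I$ are $O(\ell^2\tau^3+\tau\rho^{r+1})$, and $nED^2=O(\ell^4\tau^4+\rho^{2r+1})$. Hence, by the proposition and its stability,

$$\pi(t)=G_\mu(t,t+\eta)-c\,(t+\eta)\phi(t+\eta)+O(\varepsilon/\ell),\qquad c=(\gamma_4-\tfrac32\gamma_3^2)q(t)-c_0.$$

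Expand in $\eta$, taking $\Phi$ to second order, the term $\gamma_3q\phi$ to first order and the other terms to order zero. The error is $O\{|\eta|^3+\ell^C(\tau\eta^2+|\eta|\varepsilon)\}$. This is $o(\varepsilon+\eta^2)$, because

$$|\eta|\varepsilon^{1/2}\le\varepsilon+\eta^2.\tag{4.12}$$

The $y$-derivative of $q(t,y)\phi(y)$ at $y=t$ is $\{\frac16t-tq(t)\}\phi(t)$, and $G(t)=\alpha\pm\delta$. Therefore

$$\pi(t)=\alpha+\eta\{1-\gamma_3tq(t)\}\phi(t)+\Psi(t)+o(\varepsilon+\eta^2),\tag{4.13}$$

where

$$\Psi(t)=\big\{(\tfrac32\gamma_3^2-\gamma_4)q(t)+c_0-\tfrac12\eta^2+\tfrac16\gamma_3\eta\big\}\,t\phi(t).$$

It remains to pass from $t$ to $z=z_\alpha$. Put $t'=t+\gamma_3q(t)$. By Taylor's formula,

$$\Phi(t')=G(t)+O(\tau^2\ell^4)=\Phi(z)+O(\varepsilon\ell^4),\qquad\phi(t')=\{1-\gamma_3tq(t)\}\phi(t)+O(\tau^2\ell^4).$$

Both $t'$ and $z$ lie in $[-2\ell,2\ell]$. For a fixed polynomial $p$ we have $|(p\phi)'|\le\ell^C\phi$ on that interval, so

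$$|(p\phi)(t')-(p\phi)(z)|\le\ell^C|\Phi(t')-\Phi(z)|=O(\varepsilon\ell^C).$$

Taking $p=1$ shows that the second term of (4.13) is $\eta\phi(z)+O(|\eta|\varepsilon\ell^C)$. Since $t'-t=O(\tau\ell^2)$, the bound also gives $(p\phi)(t)=(p\phi)(z)+o(1)$. The coefficients in $\Psi$ are $O(\varepsilon+\eta^2)$, so $\Psi(t)=\Psi(z)+o(\varepsilon+\eta^2)$. Thus $\pi(t_-)$ and $\pi(t_+)$ have the same expansion, and

$$\beta(\alpha)=\alpha+\eta\phi(z)+\Psi(z)+o(\varepsilon+\eta^2)\tag{4.14}$$

uniformly in $2\delta\le\alpha\le1-2\delta$.

If $\alpha\le2\delta$, then $(p\phi)(z_\alpha)=O(\alpha^{3/4})=O(\varepsilon^{3/4})$. By (4.12), the right side of (4.14) is then $o(\varepsilon+\eta^2)$ uniformly. So is the left side, since $0\le\beta(\alpha)\le\beta(2\delta)$ and (4.14) holds at $2\delta$. The same argument applies to $1-\beta(\alpha)$ when $\alpha\ge1-2\delta$. Hence (4.14) holds uniformly in $0<\alpha<1$. Substituting (4.7) and (4.10) gives (3.3).

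### STEP (v): Proof of the proposition: deleting a block, and high frequencies.

Let $\mu$ again be any regular law. Put $m=\lceil n/\ell^8\rceil$ and $R=\sum_{j>m}Y_j$. The variance of $Q-R$ is $O(\tau^2\ell^{-8})$. By Bernstein's inequality, $|Q-R|\le\tau\ell^{-3}$ with high probability. Together with (4.3), this gives $t(Q^2-R^2)=O(\tau^2/\ell)$. In view of (4.4) and stability, it suffices to prove (4.5) for the statistic

$$T=\sum_{j=1}^nW_j+\tfrac18tR^2,\qquad\text{where}\quad W=Z-\tfrac12tY+D.$$

Let $\chi(\theta)=Ee^{i\theta W}$. Since $R$ does not involve $U_1,\dots,U_m$,

$$|Ee^{i\theta T}|\le|\chi(\theta)|^m\le\exp\{-m(1-|\chi(\theta)|)\}.\tag{4.15}$$

Suppose that $\ell^5\le|\theta|\le\ell\tau^{-2}$. Put $g=W/\tau$ and $\omega=\tau\theta$. On $\mathcal I$, the function $g-Z/\tau$ has Lipschitz constant $O(\ell\tau+\ell^2\varepsilon)=o(1)$. Hence $g$ has Lipschitz constant at most $C$ on $\mathcal I$, and $\Lambda=|g(a_2)-g(a_1)|\ge a$.

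Choose $\psi$ so that $\chi(\theta)=|\chi(\theta)|e^{i\psi}$, and let $H(y)=1-\cos(\omega y-\psi)\ge0$. The function $H(g)$ varies by $O(|\omega|\tau^{3/2})$ on each cell. By (4.1),

$$1-|\chi(\theta)|=\int H(g)\,d\mu\ge\frac h{C_0}\sum_{\mathcal C}|\mathcal C|\inf_{\mathcal C}H(g)\ge\frac h{C_0}\Big\{\int_{\mathcal I}H(g)\,du-C|\omega|\tau^{3/2}\Big\}.$$

The substitution $y=g(u)$, which does not require $g$ to be monotone, gives

$$C\int_{\mathcal I}H(g)\,du\ge\Big|\int_{\mathcal I}H(g)g'\,du\Big|=\Big|\int_{g(a_1)}^{g(a_2)}H(y)\,dy\Big|\ge\Lambda-\frac{2|\sin(\omega\Lambda/2)|}{|\omega|}\ge a\min(1,\omega^2).$$

Since $\tau\le|\omega|\le\ell/\tau$, the error $|\omega|\tau^{3/2}$ is at most $\ell\tau^{1/2}\min(1,\omega^2)$, which is of smaller order. Therefore

$$1-|\chi(\theta)|\ge ah\min(1,\omega^2)=an^{-1}\min(\tau^{-2},\theta^2)\ge an^{-1}\ell^{10}.$$

By (4.15),

$$|Ee^{i\theta T}|\le e^{-a\ell^2}\qquad\text{for }\ell^5\le|\theta|\le\ell\tau^{-2}.\tag{4.16}$$

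### STEP (vi): Proof of the proposition: low frequencies.

Now let $|\theta|\le\ell^5$ and put $v=i\theta$. We have $EW=0$, $\sup|W|=O(\tau)$ and $nE(ZY)=\gamma_3$. Also $nEY^2=nE(Z^2Y)=\gamma_4-n^{-1}$. By (4.2) and the definition of a perturbation, up to negligible errors,

$$nEW^2=1-t\gamma_3+\tfrac14t^2\gamma_4+2c,\qquad nEW^3=\gamma_3-\tfrac32t\gamma_4,\qquad nEW^4=\gamma_4.$$

Furthermore $nE|W|^5=O(\tau^3)$ and $n\log\chi=n(\chi-1)+O(\theta^4/n)$. Write $\approx$ for equality up to $|\theta|$ times a negligible quantity. Taylor's formula gives

$$n\log\chi\approx\tfrac12v^2+cv^2+\gamma_3P_3+\gamma_4P_4,$$

where

$$P_3=\tfrac16v^3-\tfrac12tv^2,\qquad P_4=\tfrac1{24}v^4-\tfrac14tv^3+\tfrac18t^2v^2.$$

Exponentiating,

$$\chi^n\approx e^{-\theta^2/2}\big(1+cv^2+\gamma_3P_3+\tfrac12\gamma_3^2P_3^2+\gamma_4P_4\big).\tag{4.17}$$

For the nonlinear term, $ER^4\le nEY^4+3(nEY^2)^2=O(\tau^4)$, so

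$$Ee^{vT}\approx\chi^n+\tfrac18tv\,E\big(R^2e^{v\sum W_j}\big).\tag{4.18}$$

By independence, the last expectation equals

$$(n-m)E(Y^2e^{vW})\chi^{n-1}+(n-m)(n-m-1)\{E(Ye^{vW})\}^2\chi^{n-2}.$$

Expanding $e^{vW}$ to orders zero and one, respectively, gives

$$nE(Y^2e^{vW})=\gamma_4+O(n^{-a}\tau^2),\qquad nE(Ye^{vW})=v\gamma_3+O(n^{-a}\tau).$$

Both $\chi^{n-1}$ and $\chi^{n-2}$ equal $e^{-\theta^2/2}+O(n^{-a})$, and $m/n=O(\ell^{-8})$. Since $\theta^2e^{-\theta^2/2}$ is bounded, the expectation in (4.18) is therefore

$$(\gamma_4+v^2\gamma_3^2)e^{-\theta^2/2}+O(\tau^2\ell^{-8}).$$

Combining this with (4.17) and (4.18), we obtain

$$Ee^{i\theta T}=\Gamma(\theta)+O(|\theta|\varepsilon\ell^{-7})\qquad\text{for }|\theta|\le\ell^5,\tag{4.19}$$

where

$$\Gamma(\theta)=e^{-\theta^2/2}\big\{1+cv^2+\gamma_3P_3+\gamma_3^2\big(\tfrac12P_3^2+\tfrac18tv^3\big)+\gamma_4\big(P_4+\tfrac18tv\big)\big\}.$$

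The Fourier–Stieltjes transform of $(-d/dy)^k\Phi(y)$ is $v^ke^{-\theta^2/2}$. Under this correspondence $v^2$ yields $-y\phi(y)$, and $P_3$ yields $q(t,y)\phi(y)$. Define $q_1(t,y)\phi(y)$ and $q_2(t,y)\phi(y)$ to be the functions which correspond to the multipliers of $\gamma_3^2$ and $\gamma_4$. Then $\Gamma$ is the transform of $G_\mu(t,y)-cy\phi(y)$.

Apply Esseen's inequality with $\Theta=\ell\tau^{-2}$. By (4.19), the range $|\theta|\le\ell^5$ contributes $O(\varepsilon\ell^{-2})$. By (4.16) and the Gaussian factor in $\Gamma$, the rest of the integral is $O(\ell e^{-a\ell^2})$, which is negligible. The smoothing term is $O(\tau^2/\ell)$. This proves (4.5), and with it the theorem. $\square$
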